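\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{\bf Proof of level-by-level universality for\\
convex chiral and hermitian matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that ratios of consecutive level spacings, taken at one prescribed label, are universal among all chiral and hermitian matrix models with an invariant convex action. The action need be neither smooth nor a trace. For a fixed number of spacings the error is $O(1/\log n)$, where $n$ counts the levels between the label and the nearer end of the spectrum. This rate is optimal in the hermitian class. In a chiral model with a fixed number of zero modes the origin does not count as an end, so one bound covers the Bessel regime, the sine regime and all labels in between. The proof shows that the heat flow moves neighbouring levels by an almost affine map.
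\end{abstract}

Microscopic universality at the origin of a chiral matrix model is a statement about individual levels: once a unit is chosen, the law of the first or of the tenth eigenvalue forgets the potential. Nishigaki \cite{N} derived the Bessel kernel for polynomial single-trace actions from the recursion relation of orthogonal polynomials. The result has since been extended to more general weights and to the other symmetry classes \cite{ADMN,KV,DGKV,RW}.

In the bulk, a statement about one labelled spacing is much harder to obtain than one averaged over labels. It was proved for complex Wigner matrices matching the Gaussian ensemble to four moments in ref.\cite{Tao}, and for smooth one-cut potentials in refs.\cite{EY,BFG}. Local universality is also known for some actions which are not a single trace, namely fixed or bounded trace \cite{LZ}, smooth pair interactions \cite{GV} and perturbative multi-matrix couplings \cite{FG}. It has recently been derived from approximate loop equations \cite{BH}. These results require an explicit form of the measure or control of a limiting spectral density. Log-concavity has so far given tail bounds, for the smallest singular value \cite{LFM} and for single spacings \cite{J}.

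The two solvable examples quoted in ref.\cite{N} as evidence for universality, the Gaussian and the infinite well \cite{TW}, have little in common except invariance and convexity. We shall assume nothing else. Let $\beta=1,2,4$ for real, complex or quaternion entries, and let a matrix $Y$ have probability density proportional to $e^{-S(Y)}$. In a \emph{chiral} model $Y$ is $(N+\nu)\times N$, $\nu\ge0$, and $S(UYV^\dagger)=S(Y)$ for unitary $U,V$. Its levels $x_1<\dots<x_N$ are the singular values, so that $\pm x_j$ are the non-zero eigenvalues of
$\bigl(\begin{smallmatrix}0&Y^\dagger\\ Y&0\end{smallmatrix}\bigr)$,
and we put $x_0=0$. In a \emph{hermitian} model $Y$ is $N\times N$ self-adjoint, $S(UYU^\dagger)=S(Y)$, and the levels are the eigenvalues. A model is \emph{convex} if $S$ is a convex function with values in $(-\infty,\infty]$. Examples are the Gaussian model $S=\frac12\tr Y^\dagger Y$ and the uniform measure on the unit ball of any unitarily invariant norm.

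The \emph{shape} of the window $x_i,\dots,x_{i+m}$ is the vector
\begin{equation}
s_j=\frac{x_{i+j}-x_i}{D}\quad(1\le j<m),\qquad D=x_{i+m}-x_i .
\end{equation}
Here $i+m\le N$ and $m\ge2$. The value $i=0$ is allowed for chiral models, with $m\ge3$. Let $\mathcal L_{i,m}(S)$ be the law of the shape, and let $W$ be the Wasserstein-1 distance for the maximum norm. For which labels $i$ does convexity alone force $\mathcal L_{i,m}(S)$ to be close to the Gaussian one?

Convexity is a borderline hypothesis. The potential $|x|^p$ has the sine kernel at $x=0$ for $p\ge1$, but not for $p<1$ \cite{CWK,CKM}. At $p=1$ the jump of the force produces a logarithmic divergence of the density, so the jump becomes logarithmically small in units of the level spacing. We shall show that no convex action does worse.

\medskip\noindent
{\bf Theorem.} {\it
{\rm(a)} There are laws $\pi_m$, depending only on $\beta$ and $m$, and an absolute constant $K$ such that every convex model, hermitian or chiral with any $\nu$, satisfies
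\begin{equation}
W(\mathcal L_{i,m}(S),\pi_m)\le \frac{Km^8}{\log n}
\qquad\text{whenever } n=\min(i,N-i)\ge2 .
\label{a}
\end{equation}
The law $\pi_m$ is the large-$N$ limit at the centre of the Gaussian hermitian model.

{\rm(b)} Every convex chiral model satisfies, at every label $i\ge0$,
\begin{equation}
W(\mathcal L_{i,m}(S),\mathcal L_{i,m}(S_G))\le\frac{K_\nu m^8}{\log(N-i)},
\label{b}
\end{equation}
where $S_G$ is the Gaussian chiral model with the same $\beta,N,\nu$, and $K_\nu$ depends only on $\nu$.

{\rm(c)} There are $m_0$ and $c>0$ such that, for every large even $N$, some convex hermitian model has $W(\mathcal L_{i,m}(S),\pi_m)\ge c/\log N$ for some $m\le m_0$ and $|i-N/2|\le m_0$.}

\medskip
Several ideas in the proof are borrowed. Relaxation of local statistics under Gaussian noise is the method of refs.\cite{ESY,EY}. Labelled spacings were compared by transport maps in ref.\cite{BFG}, and our map is the heat-flow map of Kim and Milman \cite{KM}. Log-concavity of ordered levels is used in ref.\cite{J}. The logarithmic gain is of the Mermin--Wagner type \cite{MW}.

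\vspace{5mm}

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold. Constants may depend on the order of a moment and, in the chiral case, on $\nu$. The symbol $\|\cdot\|_q$ is the $L^q$ norm of a random variable. For matrices, $X\cdot Z=\mathrm{Re}\,\tr X^\dagger Z$ and $|X|^2=X\cdot X$. Fractions of $n$ used as labels are rounded down.

Put $F(x)=S(\mathrm{diag}\,x)$. This is a convex symmetric function, even in each variable in the chiral case. The ordered levels have the log-concave density
\begin{equation}
e^{-F}\prod_{i<j}(x_j-x_i)^\beta
\qquad\text{or}\qquad
e^{-F}\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_jx_j^{\alpha},
\quad \alpha=\beta(\nu+1)-1,
\label{dens}
\end{equation}
up to normalisation. Select some consecutive levels and remove their own Vandermonde factor from (\ref{dens}). What remains is symmetric in the selected variables. It is also jointly log-concave when they range, unordered, between their two neighbours. By Pr\'ekopa's theorem \cite{P}, integrating out the other levels preserves both properties. A convex symmetric function of eigenvalues is a convex function of the matrix \cite{Da}. Hence we have a \emph{heredity} property: consecutive levels $x_j$, $j\geq1$, of a convex model are the spectrum of a convex hermitian model.

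Until further notice the model is hermitian with $N=2n$ or chiral with $N=n$. In both cases we have $2n$ points
\[
z_{-n}<\dots<z_{-1}<z_1<\dots<z_n ,
\]
namely the eigenvalues or the numbers $z_{\pm j}=\pm x_j$. In the chiral case we call $\{j,-j\}$ a mirror pair.

Say that a positive variable $y$ has \emph{order} $p$ if its density is $y^{p-1}$ times a log-concave function. Such a density crosses the Gamma density of parameter $p$ and equal mean at most twice, and lies below it outside the crossings. It is therefore dominated on convex functions, which gives Borell's inequality \cite{B}
\begin{equation}
\E y^q\le\frac{\Gamma(p+q)}{\Gamma(p)\,p^q}(\E y)^q
\qquad(q\ge1\ \text{ or }\ -p<q\le0).
\label{mom}
\end{equation}
In particular $\mathrm{Var}\,y\le(\E y)^2/p$. Now $uv/(u+v)$ is concave for $u,v>0$. Apply this in (\ref{dens}) to the pairs of factors $(x_j-x_l,\,x_l-x_i)$ with $i<l<j$, or $(x_j-x_l,\,x_l+x_i)$ with $i\ne l<j$, or $(x_j-x_l,\,x_j+x_l)$ with $l<j$. By Pr\'ekopa's theorem, for $i<j$, the difference $x_j-x_i$ has order $j-i+1$. In the chiral case $x_j+x_i$ has order $j$, and $x_j$ has order $j+\alpha$.

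Next let $G$ be an independent matrix from the Gaussian model, and let $S_t$ be the action of $Y_t=Y+\sqrt t\,G$. It is invariant, convex and smooth. For any $Y_0$,
\begin{equation}
R(X)\equiv S_t(Y_0+\sqrt t\,X)-S_t(Y_0)=\tfrac12|X|^2-\log\E\, e^{X\cdot Z},
\label{R}
\end{equation}
where $Z$ has density proportional to $e^{-S(Y_0+\sqrt tZ)-|Z|^2/2}$. Every orthogonal projection of $Z$ has a log-concave density with respect to the standard Gaussian measure. Harg\'e's inequality \cite{H} then states that
\begin{equation}
\E\,\phi\bigl(e\cdot(Z-\E Z)\bigr)\le\E\,\phi(\xi)
\qquad(\phi\text{ convex},\ |e|=1,\ \xi\text{ standard normal}).
\label{harge}
\end{equation}
Derivatives of the logarithm in (\ref{R}) are cumulants, so
\begin{equation}
0\le\nabla^2S_t\le 1/t,\qquad \|\nabla^3S_t\|\lesssim t^{-3/2}.
\label{crude}
\end{equation}

Let $f_a$ be the derivative of $F$ with respect to the level $z_a$, with $f_{-j}=-f_j$ in the chiral case. We call it the force. Symmetry and (\ref{crude}) give, for the model $S_t$,
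\begin{equation}
0\le f_b-f_a\le (z_b-z_a)/t\qquad\text{if } z_a\le z_b .
\label{mono}
\end{equation}
The heat equation is the continuity equation of the Lipschitz flow $\dot Y=\frac12\nabla S_t(Y)$. This flow therefore carries the laws of the $Y_t$, $t>0$, into one another. It acts on the levels by
\begin{equation}
\dot z_a=f_a/2 .
\label{flow}
\end{equation}
We must show that the right-hand side is almost an affine function of $z_a$ across a window.

We begin with the mean configuration of a model $S_t$, $t>0$. Set
\[
\gamma_a=\E z_a,\qquad d_j=\tfrac12(\gamma_j-\gamma_{-j}),\qquad
\rho_j=j/d_j,\qquad \varphi_j=\E(f_j-f_{-j}).
\]
The sequence $\varphi_j$ is non-negative and non-decreasing. Integration by parts in (\ref{dens}) gives
\begin{equation}
\E f_a=\beta\sum_{b\ne a}\frac{\kappa_{ab}}{\gamma_a-\gamma_b},
\qquad\text{hence}\qquad
\sum_av_a\,\E f_a=\beta\sum_{a<b}\kappa_{ab}\frac{v_b-v_a}{\gamma_b-\gamma_a}
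\label{ward}
\end{equation}
for any numbers $v_a$. For a non-mirror pair separated by $r$ gaps, Jensen's inequality and (\ref{mom}) give
\begin{equation}
\kappa_{ab}=(\gamma_b-\gamma_a)\,\E\frac1{z_b-z_a}\in[1,\,1+2/r].
\label{kappa}
\end{equation}
For a mirror pair and $\alpha>0$ we have $\kappa=2\alpha\gamma_j\E x_j^{-1}/\beta\in[1,4\alpha/\beta]$. If $\alpha=0$, all mirror coefficients vanish except the boundary term $\kappa_{1,-1}=2\gamma_1p_1(0)$, where $p_1$ is the density of $x_1$. It lies in $[1,2]$, since $p_1$ is then non-increasing and log-concave. Thus $0\le\kappa\lesssim1$ always, and $\kappa\ge1$ for all adjacent pairs.

Cut the labels $|a|\le l$ into two intervals $I_-<I_+$, and let $\bar\gamma_\pm$ be the averages of $\gamma_a$ over them. The quantity
\[
\E f_a+\beta\sum_{|b|>l}\E\frac1{z_b-z_a}
=\beta\sum_{|b|\le l,\ b\ne a}\frac{\kappa_{ab}}{\gamma_a-\gamma_b}
\]
is non-decreasing in $a$. Its sum against $\gamma_a-\bar\gamma_\pm$ over $I_\pm$ is therefore non-negative. Adding the two sums gives
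\begin{equation}
(\bar\gamma_+-\bar\gamma_-)\sum_{a\in I_-,\,b\in I_+}\frac{\kappa_{ab}}{\gamma_b-\gamma_a}
\le\sum_{-l\le a<b\le l}\kappa_{ab}\lesssim l^2 .
\label{cut}
\end{equation}
With $l=n$ we have $\bar\gamma_+-\bar\gamma_-\ge d_n/n$, so every mean gap is $\gtrsim d_n/n^3$. With $l=2k\le n$ and a cut inside $[-k,k]$ we have $\bar\gamma_+-\bar\gamma_-\gtrsim d_k$. If $a<b$ in $[-k,k]$ are separated by $r$ gaps, a cut midway between them gives
\begin{equation}
\gamma_b-\gamma_a\gtrsim(r/k)^2d_k\qquad(k\le n/2).
\label{doub}
\end{equation}
The central cut gives $\Sigma_k\equiv\sum_{j\le k}\rho_j\lesssim k\rho_k$. The reverse bound is trivial, so $\Sigma_k\asymp k^2/d_k$. Moreover $\Sigma_k-\Sigma_{k-1}\gtrsim\Sigma_k/k$. Consequently $d_j/d_k\lesssim(j/k)^{2-c_0}$ for $k\le j\le n/2$, with some $c_0\in(0,1)$.

For the opposite bound take $k\le J\le n/4$, and use (\ref{ward}) with
\[
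v_j=-v_{-j}=1/\max(d_j,d_k)\quad(1\le j\le J),\qquad v_{\pm j}=0\quad(j>J).
\]
For $1\le i<j$ group the four pairs $\{\pm i,\pm j\}$. The two pairs on the same side contribute non-positive terms, so we may replace their $\kappa$ by $1$ in an upper bound. For the other two this replacement costs $\lesssim v_i/(j\,d_{\min(j,n/2)})$, by (\ref{kappa}) and (\ref{doub}).

The four distances are $d_j-d_i\pm\eta$ and $d_j+d_i\pm\eta$ for one number $\eta$. Put $\omega_\pm=(1-\eta^2/(d_j\pm d_i)^2)^{-1}$, so that $1\le\omega_+\le\omega_-$. Since $v_j\le v_i$, the four terms with $\kappa=1$ add up to
\begin{equation}
Q_{ij}=2\omega_-\frac{v_j-v_i}{d_j-d_i}+2\omega_+\frac{v_j+v_i}{d_j+d_i}
\le4\omega_+\frac{d_jv_j-d_iv_i}{d_j^2-d_i^2}.
\label{Q}
\end{equation}
Thus $Q_{ij}\le0$ if $i\ge k$ or $j>J$, and $Q_{ij}\le-4/d_j^2$ if $k\le i\le J<j$. In the remaining case $\omega_+\lesssim1$ by (\ref{doub}), and $Q_{ij}\lesssim v_j/d_j$. The pair $\{j,-j\}$ also contributes $\lesssim v_j/d_j$. Altogether
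\begin{equation}
\sum_{j\le J}v_j\varphi_j+(J-k+1)\sum_{j>J}\frac1{d_j^2}
\lesssim\sum_{j\le J}\min(j,k)\frac{v_j}{d_j}+\sum_{i<j\le n/2}\frac{v_i}{j\,d_j}.
\label{main}
\end{equation}
Here the errors with $j>n/2$ have been absorbed into those with $n/4<j\le n/2$.

Let $\rho_*=\rho_{j_*}$ be the maximum of $\rho_j$ over $k\le j\le n/2$. On the right of (\ref{main}), the terms with $j\le k$ total $\lesssim\Sigma_k/d_k\lesssim\rho_k^2$. The others total
\[
\lesssim\rho_*\Bigl(\rho_k+k\sum_{k<j\le n/2}\rho_j/j^2\Bigr)\lesssim\rho_*^{3/2}\rho_k^{1/2},
\]
because $\rho_j\le\min(\rho_*,j\rho_k/k)\le(\rho_*\rho_kj/k)^{1/2}$. If $j_*\ge4k$, the choice $J=\lfloor j_*/2\rfloor$ makes the left side $\gtrsim\rho_*^2$, whence $\rho_*\lesssim\rho_k$. If $j_*<4k$, this conclusion is trivial.

Now take $J=n/4$ and put $A_k=\sum_{j=k}^J1/d_j$. Eq.(\ref{main}) gives $\varphi_kA_k\lesssim\rho_k^2$. Fix $l\le\sqrt n$. For $l\le k\le J$ we have $\varphi_k\ge\varphi_l$, and so
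\[
\sqrt{A_k}-\sqrt{A_{k+1}}\ge\frac{\rho_k}{2k\sqrt{A_k}}\gtrsim\frac{\sqrt{\varphi_l}}{k}.
\]
Summing over $k$ yields $A_l\gtrsim\varphi_l\log^2n$ for large $n$, hence $\rho_l\gtrsim\varphi_l\log n$. Bounds which involve only the $\gamma_a$ survive the limit $t\to0$. We have established the following.

\medskip\noindent
{\bf Lemma 1.} {\it Every convex model with $2n$ points satisfies (\ref{doub}), has all its mean gaps $\gtrsim d_n/n^3$, and obeys
\begin{equation}
j/k\lesssim d_j/d_k\lesssim(j/k)^{2-c_0}\qquad(k\le j\le n/2).
\label{growth}
\end{equation}
For $t>0$, large $n$ and $l\le\sqrt n$, the model $S_t$ has $\varphi_l\lesssim\rho_l/\log n$.}

\medskip
Next we show that a small force is also a smooth one. Choose a block of $k\ge5$ consecutive levels $x_j$, $j\ge1$. Let $Y_0$ be $\mathrm{diag}\,x$ with the levels of the block replaced by their average. Restrict $R$ in (\ref{R}) to the space $\mathcal V$ of traceless self-adjoint matrices supported on the block, and project $Z$ onto $\mathcal V$. Its law is invariant under unitary conjugation within the block, so $\E Z=0$. Suppose that
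\begin{equation}
R(X)\le\delta\,\tr\sqrt{X^\dagger X}\qquad\text{for }X\in\mathcal V,\ |X|\le3\sqrt k .
\label{hyp}
\end{equation}

For a unit vector $e\in\mathcal V$ write $\Delta_e[\phi]=\E\phi(\xi)-\E\phi(e\cdot Z)$. By (\ref{harge}),
\begin{equation}
|\Delta_e[\phi]|\le\Delta_e[\psi]\qquad\text{whenever }|\phi''|\le\psi''.
\label{order}
\end{equation}
Eqs.(\ref{R}) and (\ref{hyp}) give
\[
\Delta_e[\cosh]=\exp(\tfrac12)\Bigl(1-\tfrac12\exp(-R(e))-\tfrac12\exp(-R(-e))\Bigr)
\lesssim\delta_*\equiv\min(1,\delta\sqrt k).
\]
Since $|(y^j)''|\le2\,j!\cosh y$, we obtain $|\Delta_e[y^j]|\lesssim j!\,\delta_*$. In other words, every homogeneous term of the power series of $e^{|X|^2/2}(1-e^{-R(X)})$ is $\lesssim\delta_*$ on the unit ball. On a Euclidean space a symmetric multilinear form has the same norm as its polynomial. So the first four derivatives of $e^{-R}$ are $\lesssim\delta_*$ for $|X|\le\frac12$. There $e^{-R}\ge e^{-1/8}$ by Jensen's inequality. Hence
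\begin{equation}
\|\nabla^4R(X)\|\lesssim\delta\sqrt k\qquad(|X|\le\tfrac12).
\label{four}
\end{equation}

The third derivative at the origin is much smaller. By invariance, $\E(e\cdot Z)^3=c_3\,\tr e^3$. Take $e\propto\mathrm{diag}(2,-1,-1,0,\dots)$. Eq.(\ref{order}) gives $|c_3|\lesssim\Delta_e[y^2+y^4]$. On traceless $3\times3$ matrices every invariant of degree two or four is a multiple of a power of $\tr e^2$. We may therefore replace $e$ in the last bound by the unit vector $e_1\propto\mathrm{diag}(1,-1,0,\dots)$:
\begin{equation}
|c_3|\lesssim(1-\mu_1)+(1-\mu_2),\qquad \mu_j=\E(e_1\cdot Z)^{2j}/\E\xi^{2j}.
\label{c3}
\end{equation}

Consider the matrices of $\mathcal V$ supported on the off-diagonal part of the first row and column. They form a subspace of dimension $q=\beta(k-1)\ge4$, whose unit vectors are all conjugate to $e_1$. The projection of $Z$ onto it has a radial density $e^{-r^2/2-U(r)}$, with $U$ convex and non-decreasing. Thus $\mu_j$ is the ratio of its $2j$-th radial moment to the Gaussian one. Integration by parts gives
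\begin{equation}
\frac{\mu_{j+1}}{\mu_j}=1-\frac{\tau_j}{q+2j},
\end{equation}
where $\tau_j$ is the average of $rU'(r)$ with weight $r^{q+2j-1}e^{-r^2/2-U}$. Since $rU'$ is non-decreasing, $0\le\tau_0\le\tau_1\le\cdots$. These inequalities extend to non-smooth $U$ by approximation.

It follows that $1-\mu_1$ and $1-\mu_2$ are at most $2\tau_1/q$, and that $\mu_j\le e^{-\tau_1/8}$ for $j\ge q/2$. A Poisson variable of mean $q$ is below $q/2$ with probability at most $e^{-q/8}$. Hence
\[
\exp\bigl(-R(\sqrt{2q}\,e_1)\bigr)=e^{-q}\sum_j\frac{q^j}{j!}\mu_j
\le e^{-q/8}+(1-e^{-q/8})\,e^{-\tau_1/8}.
\]
As $\tau_1\le q+2$, this implies $\tau_1\lesssim R(\sqrt{2q}\,e_1)\le2\delta\sqrt q$. By (\ref{c3}), $|c_3|\lesssim\delta/\sqrt k$.

For a chiral window with $i=0$ we use a simpler variant. The block is $x_1,\dots,x_k$, these entries of $Y_0$ are zero, and $\mathcal V$ consists of all real diagonal matrices on the block. Sign symmetry gives $\E Z=0$ and $\nabla^3R(0)=0$, and the proof of (\ref{four}) is unchanged. In both cases we arrive at the second lemma.

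\medskip\noindent
{\bf Lemma 2.} {\it If (\ref{hyp}) holds, then $\|\nabla^3R(X)\|\lesssim\delta\,(k^{-1/2}+k^{1/2}|X|)$ on $\mathcal V$ for $|X|\le\frac12$.}

\medskip
Now we follow a window along the flow (\ref{flow}). Let $n$ be large, $\epsilon=1/\log n$ and $m\le\log n$. In the hermitian case assume that the window contains the central gap $(z_{-1},z_1)$. In the chiral case assume $i\le n^{1/4}$. Take as reference gap the central one, except for a chiral window with $i\ge1$, where we take $(x_i,x_{i+1})$. Let $\Lambda_k$ be the mean distance between the $k$-th points above and below the reference gap, and put $\ell=\Lambda_1$. Then
\begin{equation}
k\ell\lesssim\Lambda_k\lesssim k^{2-c_0}\ell\qquad(k\le\sqrt n).
\label{Lam}
\end{equation}
For the central gap this is (\ref{growth}). Otherwise, for $k\le i/2$ we apply (\ref{growth}) to the hermitian model formed by $x_1,\dots,x_{2i}$. For $k\ge\max(1,\lfloor i/2\rfloor)$ we have $\Lambda_k\asymp d_k$ by (\ref{doub}), and (\ref{growth}) applies again.

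By (\ref{mom}) and (\ref{Lam}), $\|D\|_q\lesssim m^2\ell$ and $\|1/D\|_{5/2}\lesssim1/\ell$. All these estimates hold at every time. We choose the unit so that $\ell(0)=1$. By (\ref{mono}) and (\ref{flow}), $\ell(t)$ is non-decreasing and $\ell(t)/\sqrt t$ is non-increasing.

Put $L=\lfloor\sqrt n/2\rfloor$ and
\[
\Phi=\frac1L\sum_{j=L+1}^{2L}(f_j-f_{-j}).
\]
By (\ref{mono}), $\Phi$ bounds every difference of forces between $z_{-L}$ and $z_L$. It has the form $w\cdot\nabla F$ with $|w|^2\le4/L$, so it is Lipschitz in $x$ with constant $2/(t\sqrt L)$. The Brascamp--Lieb inequality \cite{BL} bounds $\mathrm{Var}\,g$ by $\E\,\nabla g\cdot H^{-1}\nabla g$, where $H$ is the Hessian of minus the logarithm of a log-concave density. Here $H\ge\nabla^2F$, so $\mathrm{Var}\,\Phi\le\E\,w\cdot\nabla^2F\,w\le4/(Lt)$. Together with Lemma 1 this gives
\begin{equation}
\E\Phi\lesssim\epsilon/\ell,\qquad \|\Phi\|_2\lesssim\epsilon/\ell+(Lt)^{-1/2}.
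\label{Phi}
\end{equation}
In particular $\dot\Lambda_k\lesssim1$ for $k\le L/2$. Eq.(\ref{Lam}) then gives $\ell(t)\lesssim(k^{2-c_0}+t)/k$. Choosing $k=\lceil t^{1/(2-c_0)}\rceil$, we find $c_1\in(0,\frac12)$ such that
\begin{equation}
\ell(t)/\sqrt t\lesssim t^{-c_1}\qquad(1\le t\le T\equiv n^{1/100}).
\label{ell}
\end{equation}

Let $u=\max_j|\dot s_j|$ be the speed of the shape. We have two bounds for it,
\begin{equation}
u\le\Phi/D,\qquad u\lesssim mD\,\sup\|\nabla^3S_t\|.
\label{speed}
\end{equation}
The first is immediate from (\ref{flow}). For the second, collapse the window to its average and expand $\nabla F$ about that point, along traceless displacements of the window. By permutation symmetry the gradient in these directions vanishes there, and the Hessian is a multiple of the identity. So the forces in the window are affine in the levels up to $O(mD^2\sup\|\nabla^3S_t\|)$, and an affine motion preserves the shape. The supremum involves only these directions and the segment from the collapsed to the actual configuration. For $i=0$ we collapse the window to zero and use sign symmetry as well.

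We estimate $u$ in the norm $\|\cdot\|_{20/19}$ over three ranges of time. For $t\le1$, the first bound in (\ref{speed}) gives
\begin{equation}
\|u\|_{20/19}\lesssim\epsilon+(Lt)^{-1/2}.
\label{t1}
\end{equation}

For $1\le t\le T$, enclose the window in a block of $k=\lceil t^{c_1/10}\rceil+m+3$ levels. Write the actual configuration as $Y_0+\sqrt tX$. By (\ref{Lam}) and (\ref{mom}),
\[
\bigl\||X|\bigr\|_q\lesssim k^{5/2}\ell/\sqrt t .
\]
Let $\Omega$ be the event that the block is farther than $3\sqrt{kt}$ from $z_L$ and from $z_{-L}$. These two distances have mean $\gtrsim L$ and order $\gtrsim L$. Hence $\Omega$ fails with probability $\lesssim1/L$.

Suppose that $\Omega$ holds and $|X|\le\frac12$. Consider any configuration $Y_0+\sqrt tX'$ with $X'\in\mathcal V$ diagonal and $|X'|\le3\sqrt k$. Its block entries still lie between $z_{-L}$ and $z_L$. Their forces therefore differ by at most the value of $\Phi$ at that configuration. For $i=0$ the forces themselves are bounded by this value. Using the Lipschitz constant of $\Phi$ and integrating along rays, we obtain (\ref{hyp}) for diagonal matrices, and so by invariance on all of $\mathcal V$, with
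\[
\delta=\sqrt t\,\Phi+7\sqrt{k/L},\qquad \|\delta\|_2\lesssim\epsilon\sqrt t/\ell .
\]
Here we used (\ref{Phi}) and (\ref{ell}). Lemma 2 and (\ref{speed}) now give, for every configuration,
\[
u\lesssim mD\,t^{-3/2}\delta\,(k^{-1/2}+k^{1/2}|X|)
+\bigl(|X|^3+1_{\Omega^c}\bigr)\Phi/D .
\]
H\"older's inequality, with $\frac{19}{20}=\frac12+\frac25+\frac1{20}$, yields
\begin{equation}
\|u\|_{20/19}\lesssim\frac\epsilon t\Bigl(\frac{m^3}{\sqrt k}+\frac{k^8\ell}{\sqrt t}\Bigr)+\epsilon L^{-1/20}
\lesssim m^8\epsilon\,t^{-1-c_1/20}+\epsilon L^{-1/20}.
\label{t2}
\end{equation}

For $t\ge T$, we use (\ref{crude}), (\ref{speed}), (\ref{ell}) and the monotonicity of $\ell/\sqrt t$ to get
\begin{equation}
\|u\|_{20/19}\lesssim m^3T^{-c_1}/t .
\label{t3}
\end{equation}
Eqs.(\ref{t1})--(\ref{t3}) show that the integral of $\|u\|_{20/19}$ over $0<t\le n^{20}$ is $\lesssim m^8\epsilon$.

At $t=n^{20}$ we compare $Y_t/\sqrt t=G+Y/\sqrt t$ with $G$ directly. By Weyl's inequality their shapes differ by $\lesssim(z_n-z_{-n})/(\sqrt t\,D_G)$, where the $z$'s belong to $Y$ and $D_G$ to $G$. Lemma 1 gives $\E(z_n-z_{-n})\lesssim n^3$ and $\E D_G^{-1}\lesssim n^3$. The mean difference is thus $\lesssim n^{-4}$.

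Let $\psi$ be a $C^1$ function of the shape, and put $\psi'=\sum_j|\partial\psi/\partial s_j|$. Writing $\E_G$ for the Gaussian average, we have proved
\begin{equation}
|\E\psi-\E_G\psi|\lesssim m^8\epsilon\,\sup_{t>0}\|\psi'(Y_t)\|_{20}+n^{-4}\sup\psi' .
\label{test}
\end{equation}
In particular the two shape laws are at distance $W\lesssim m^8/\log n$.

Parts (a) and (b) follow by heredity. Since $W\le1$, we may assume that the logarithms in (\ref{a}) and (\ref{b}) are large and exceed $m$. In (a), the levels $x_{i-n+1},\dots,x_{i+n}$ form a convex hermitian model whose central gap is the first gap of the window. So $\mathcal L_{i,m}(S)$ is within $O(m^8/\log n)$ of the law $\pi_m^{(n)}$ of the same window in the Gaussian hermitian model of size $2n$. The constant is absolute. Applied to larger Gaussian models, this bound shows that $\pi_m^{(n)}$ is a Cauchy sequence. Its limit $\pi_m$ is within $O(m^8/\log n)$ of $\pi_m^{(n)}$, which proves (\ref{a}). In (b), the case $i\le N^{1/4}$ is (\ref{test}). For $i>N^{1/4}$ we apply (\ref{a}) to both models, noting that $\min(i,N-i)\ge(N-i)^{1/4}$.

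For part (c) consider the hermitian model of size $2n$ with
\begin{equation}
F=\sum_{j=1}^n(z_j-z_{-j})+\Bigl(\sum_az_a\Bigr)^2 .
\label{kink}
\end{equation}
It is convex, because the sum of the $n$ largest eigenvalues is convex and the sum of the $n$ smallest is concave. Its force is the same on all levels except for a jump of $2$ across the central gap. Eqs.(\ref{ward}) and (\ref{kappa}) hold for it, with $\gamma_{-j}=-\gamma_j$ and $\varphi_j=2$.

We first show that its central mean gap $\ell$ is $\gtrsim\epsilon$. Use (\ref{ward}) with $v_j=-v_{-j}=\min(d_j,d_k)^2/d_j$. Now $\omega_\pm=1$ and (\ref{Q}) is an equality. Hence $Q_{ij}\ge0$, with $Q_{ij}=4$ for $j\le k$. Restoring $\kappa$ lowers only the terms of same-side pairs with $v_j<v_i$, which requires $j>k$. By (\ref{kappa}) and (\ref{growth}) the total loss is
\[
\lesssim\sum_{i<j,\ j>k}\frac1{j-i}\,\frac{d_k^2}{\max(d_i,d_k)\,d_j}\lesssim k\log k .
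\]
For a sufficiently large fixed $k$ we conclude that $k^2\lesssim\sum_jv_j\lesssim k\,d_k\log n$. Thus $\ell\gtrsim\epsilon$.

Take the window with labels $-2,-1,1,\dots,11$, and let $I$ be the set of its eleven interior labels. Fix a smooth function $0\le\chi\le1$ of its shape, compactly supported where all gaps are positive. By (\ref{doub}) and (\ref{mom}) we can choose it so that $\E\chi\ge\frac12$ for all large $n$. Integrate by parts along the vector field
\[
v_a=\chi\,D^{11}\prod_{a'\in I,\ a'\ne a}(z_a-z_{a'})^{-1}\qquad(a\in I).
\]
The result is
\begin{equation}
\E\sum_{a\in I}v_af_a=\E\psi_0+\sum_b\E\psi_b,\qquad
\psi_b=-\beta\chi\,D^{11}\prod_{a\in I}(z_b-z_a)^{-1}.
\label{stein}
\end{equation}
Here $b$ runs over the labels outside the window, and $\psi_0$ is a smooth compactly supported function of the shape. None of the $\psi$'s depends on the action.

The sum $\sum v_af_a$ is $\chi D^{11}$ times a tenth divided difference of the forces. It vanishes in the Gaussian model. For (\ref{kink}) it equals $-2v_{-1}\le-2\chi D$, and
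\[
\E[\chi D]\ge(\E\chi)^2/\E D^{-1}\gtrsim\ell\gtrsim\epsilon .
\]
So the right-hand sides of (\ref{stein}) in the two models differ by $\gtrsim\epsilon$.

Let $D_b$ be the length of the window extended to include $z_b$. As a function of the shape of this extended window, $\psi_b$ satisfies $|\psi_b|\lesssim(D/D_b)^{11}$ and $\psi_b'\lesssim(D/D_b)^{10}$. Lemma 1 and (\ref{mom}) give $\|D/D_b\|_q\lesssim1/|b|$ in every convex model. Therefore
\[
|\E\psi_b-\E_G\psi_b|\lesssim\epsilon/b^2 .
\]
This follows from (\ref{test}) when the extended window has at most $\log n$ gaps, and from the bound on $|\psi_b|$ otherwise. The terms with $|b|>b_0$ thus contribute $\lesssim\epsilon/b_0$. For a large fixed $b_0$, one of the finitely many other terms must differ by $\gtrsim\epsilon$. Each of them is a Lipschitz function of the shape of a bounded window. On that window, one of the two models is at distance $\gtrsim\epsilon$ from $\pi_m$. This completes the proof of the theorem.

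Finally we replace the random unit $D$ by a deterministic one. Fix $r$, and let $g=(g_1,\dots,g_r)$ be the spacings $g_j=x_{i+j}-x_{i+j-1}$. Put $n=\min(i,N-i)$ in case (a) and $n=N-i$ in case (b), and take $r+3\le m\le\log n$. The number $A=\E D/\E g_1$ is $\lesssim m^2$, by heredity and (\ref{Lam}). Eq.(\ref{mom}) gives $\|1-\E D/D\|_2\lesssim m^{-1/2}$, so
\[
g/\E g_1=A\,g/D+O(m^{-1/2})\quad\text{in }L^1 .
\]
Consider two models whose shape laws are within $O(m^8/\log n)$. Taking the mean of the first component shows that their constants $A$ have ratio $1+O(m^{-1/2}+m^{10}/\log n)$. With $m\asymp(\log n)^{2/21}$, their laws of $g/\E g_1$ are at distance
\begin{equation}
O\bigl((\log n)^{-1/21}\bigr).
\label{unit}
\end{equation}
The constant depends on $r$ and, in case (b), on $\nu$.

For $\beta=2$, a single spacing of any convex model, divided by its mean, therefore tends to the Gaudin law as soon as $\min(i,N-i)\to\infty$, since this is known for the Gaussian model \cite{Tao}. For $i=0$ and fixed $\nu$, the variables $x_j/\E x_1$ have the same limit as in the Gaussian chiral model. This is the hard-edge process \cite{RR}, which for $\beta=2$ and $\nu=0$ is described by the Bessel kernel of ref.\cite{N}.

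\vspace{5mm}

To summarise, invariance and convexity fix the spacing law at each individual label whose distance from the ends of the spectrum tends to infinity. No limiting spectral density is needed, and the action may vary arbitrarily with $N$. For fixed $\nu$ the origin of a chiral spectrum is not an end, because the mirror levels continue the spectrum through it. The upper end has to be excluded: there the Gaussian model has a soft edge and the infinite well a hard one.

We do not claim that the power $m^8$ or the exponent in (\ref{unit}) is optimal. Nor have we treated correlation functions at a fixed non-zero energy. These would require control of the position of a window as well as of its shape.

\end{document}
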